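# High-Order Matrix Barriers on Integrator Chains: Generic Validity and Minimal Size via Spacelike Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-order matrix control barrier functions (HOMCBFs) enforce a constraint $H(q)\succeq0$ through a recursion of matrix inequalities. We ask which constraints make this recursion feasible, and how large the matrix must be. We treat integrator chains $q^{(r)}=u$ in $\mathbb R^n$ with smooth, well-posed $p\times p$ constraints that define compact sets. Call $H$ *spacelike* if none of its directional derivatives on that set is semidefinite. A spacelike constraint is a HOMCBF of every order for suitable linear gains. Conversely, for $r\ge3$, a generic constraint that is not spacelike fails for all linear gains, even with optimal decay. It follows that, for $r\geq 3$ and linear gains, a compact smooth domain has a $p\times p$ barrier that stays valid under perturbation if and only if $p(p+1)/2\ge n+2$. The only exceptions are unions of planar disks, for which $p=2$ suffices. Under bounded inputs, the same criterion and sizes govern control invariance for all $r\ge2$, without genericity and with nonlinear class-$\mathcal K$ functions allowed. Adding one row and column makes any smooth, well-posed, compact information-matrix constraint valid at every order.

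## I. Introduction

Control barrier functions (CBFs) turn a state constraint into a pointwise inequality on the input [1]. Matrix CBFs do the same for semidefinite constraints, without differentiating eigenvalues [2]. Gessow, Ong, Ames, and Lopez [3] extended the high-order recursion of [4] to this setting; see also [5]. They proved that its optimal-decay version is feasible when a *matrix relative degree* condition holds along the boundary of the last set in the recursion. A matrix-valued decay variable was added in [6]. The condition in [3] involves the gains and the full state, and it leaves open which constraints satisfy it for some choice of gains. A set also has many matrix descriptions, so one may ask how small a valid description can be.

For scalar constraints on compact sets, the difficulty is that relative degree is lost at interior critical points. Remedies include flattening the constraint near those points [7], using several constraints [8], and, at order two, optimal decay [9]. Joint feasibility has been established for piecewise linear position constraints on second-order systems [10] and for box constraints [11], and has been analyzed for affine constraints on linear systems [12]. Topological obstructions that come from limited actuation appear in [13]. To our knowledge, there is no characterization of the nonlinear matrix constraints that are valid at high order, and no sharp bound on their size.

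We answer both questions for integrator chains and compact, well-posed constraints. The deciding property involves only first derivatives: $DH(q)v$ must have eigenvalues of both signs for every safe $q$ and every $v\neq0$. This property is sufficient at every order (Theorem 1). It is necessary under bounded inputs (Proposition 1). Our main result is that it is also generically necessary with unbounded inputs, for linear gains and $r\ge3$ (Theorem 2). In that setting, the relative degree condition of [3], validity with optimal decay, and validity without it select the same constraints.

We then find the least matrix size with which a compact smooth domain has this property (Theorem 3 and Corollary 2). The size grows like $\sqrt{2n}$ and, outside the plane, does not depend on the shape of the domain. Planar localization, the application in [3], lies exactly in the borderline dimension.

## II. Preliminaries

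### A. Notation

The space $\mathbb S^p$ of symmetric $p\times p$ matrices has dimension $N=p(p+1)/2$ and inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$. For $X,Z\succeq0$ we have $\langle Z,X\rangle\ge0$, with equality exactly when $\operatorname{range}Z\subseteq\ker X$. Smooth means $C^\infty$. For a smooth map $H$ with values in $\mathbb S^p$, we write
$$A_qv=DH(q)v,\qquad B_q(v,w)=D^2H(q)[v,w],$$
and drop the subscript when the point is clear. Extended class-$\mathcal K$ functions are assumed smooth. They act on $\mathbb S^p$ through the eigenvalues, and this action is smooth.

### B. Admissible Constraints

Fix a closed ball $\mathcal D\subset\mathbb R^n$, $n\geq 1$. A smooth $H:\mathcal D\to\mathbb S^p$ defines the set $\mathcal S=\{q\in\mathcal D: H(q)\succeq0\}$.

**Definition 1 (cf. [3]).** The constraint $H$ is *well-posed* if, whenever $q\in\mathcal S$ and $H(q)$ is singular, some $A_qw$ is positive definite on $\ker H(q)$. It is *admissible* if, in addition, $\mathcal S$ is nonempty and lies in the interior of $\mathcal D$.

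Scaling $w$ down and taking a Schur complement shows that well-posedness is equivalent to
$$\text{for each }q\in\mathcal S\text{ there is }w\text{ with }H(q)+A_qw\succ0.\tag{1}$$
For such a $w$, we have $H(q+tw)\succ0$ for small $t>0$.

Let $\mathcal H_p$ be the set of admissible constraints, with the $C^\ell$ topology for any fixed $2\le\ell\le\infty$. By (1) and compactness, it is open among smooth maps. A property is *generic* if it holds on an open dense subset of $\mathcal H_p$.

### C. High-Order Matrix CBFs

For $r\ge2$, consider the integrator chain
$$\dot q_0=q_1,\quad\dots,\quad\dot q_{r-2}=q_{r-1},\quad\dot q_{r-1}=u,\tag{2}$$
with state $x=(q_0,\dots,q_{r-1})$, drift $f$, and locally integrable input $u\in\mathbb R^n$. A set is *control invariant* if each of its points starts a trajectory that stays in the set for all $t\ge0$.

Given extended class-$\mathcal K$ functions $\alpha_i$, define
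$$\Psi_1=H(q_0),\qquad\Psi_{i+1}=L_f\Psi_i+\alpha_i(\Psi_i)\quad(i<r),$$
$$\mathcal C=\{x:\Psi_1(x)\succeq0,\dots,\Psi_r(x)\succeq0\}.$$
We speak of *linear gains* when $\alpha_i(s)=c_is$ with constants $c_i>0$.

**Definition 2 (cf. [3]).** The constraint $H$ is an *optimal-decay HOMCBF* (OD-HOMCBF) of order $r$ if there is an $\alpha_r$ such that each $x\in\mathcal C$ admits $u$ and $\omega\ge0$ with
$$\dot\Psi_r(x,u)=L_f\Psi_r(x)+A_{q_0}u\succ-\omega\,\alpha_r(\Psi_r(x)).\tag{3}$$
It is a *HOMCBF* if one can always take $\omega=1$. At a state $x\in\mathcal C$ where $\Psi_r(x)$ is singular, $H$ has *matrix relative degree* $r$ if some $A_{q_0}u$ is positive definite on $\ker\Psi_r(x)$.

We will need the leading terms of the recursion. Let $H^{(k)}$ be the $k$th time derivative of $H(q_0)$, viewed as a function of $q_0,\dots,q_k$, with $q_r=u$. The chain rule gives
$$\begin{aligned}H^{(1)}&=Aq_1,\qquad H^{(2)}=Aq_2+B(q_1,q_1),\\ H^{(k)}&=Aq_k+kB(q_1,q_{k-1})+\rho_k(q_0,\dots,q_{k-2})\quad(k\ge3),\end{aligned}\tag{4}$$
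with $\rho_k$ smooth. By induction,
$$\Psi_{k+1}=H^{(k)}+G_k(H^{(0)},\dots,H^{(k-1)}),\qquad\dot\Psi_r=H^{(r)}+G(H^{(0)},\dots,H^{(r-1)}),\tag{5}$$
with $G_k$ and $G$ smooth. For linear gains, these maps are linear combinations with scalar coefficients.

In particular, $q_k$ enters $\Psi_{k+1}$ only through $Aq_k$. At a rest state $(q,0,\dots,0)$ we have $\Psi_{i+1}=\alpha_i(\Psi_i)$, so every $\Psi_i$ is positive (semi)definite if $H(q)$ is.

### D. Monotone Directions and Multipliers

For a linear map $A:\mathbb R^n\to\mathbb S^p$, define the cone of *monotone directions* and the compact convex set of *multipliers*:
$$\mathcal M(A)=\{v:Av\succeq0\},\qquad\mathcal Z(A)=\{Z\succeq0:\operatorname{tr}Z=1,\ \langle Z,Aw\rangle=0\ \ \forall w\}.$$
We abbreviate $\mathcal M(q)=\mathcal M(A_q)$ and $\mathcal Z(q)=\mathcal Z(A_q)$. If $A_k\to A$, then limits of monotone directions or multipliers of $A_k$ are monotone directions or multipliers of $A$. We refer to this fact as *closedness*.

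The next lemma is a standard theorem of alternatives.

**Lemma 1.** *Let $R\in\mathbb S^p$.*

*(a) There is $w$ with $Aw+R\succ0$ if and only if $\langle Z,R\rangle>0$ for all $Z\in\mathcal Z(A)$. This includes the case $\mathcal Z(A)=\emptyset$.*

*(b) If $\mathcal Z(A)$ contains some $Z_0\succ0$, and $\langle Z,R\rangle\ge0$ for all $Z\in\mathcal Z(A)$, then there is $w$ with $Aw+R\succeq0$.*

*Proof.* Necessity in (a) is immediate. If $R+\operatorname{range}A$ misses the open cone of positive definite matrices, a separating hyperplane gives $Z\in\mathcal Z(A)$ with $\langle Z,R\rangle\le0$.

For (b), part (a) gives matrices $X_\epsilon=Aw_\epsilon+R+\epsilon I\succ0$ for all $\epsilon>0$. They stay bounded as $\epsilon\to0$, because $\langle Z_0,X_\epsilon\rangle=\langle Z_0,R\rangle+\epsilon$. Any limit point is positive semidefinite and lies in $R+\operatorname{range}A$. ∎

## III. Spacelike Constraints

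**Definition 3.** A constraint $H\in\mathcal H_p$ is *spacelike* if $\mathcal M(q)=\{0\}$ for all $q\in\mathcal S$.

The name comes from $p=2$, where the semidefinite cone is the future cone of three-dimensional Minkowski space. By compactness, $H$ is spacelike exactly when there is $\sigma>0$ with
$$\lambda_{\min}(A_qv)\le-\sigma\|v\|\qquad(q\in\mathcal S,\ v\in\mathbb R^n).\tag{6}$$
Spacelike constraints therefore form an open subset of $\mathcal H_p$.

Inequality (6) makes each level of the recursion bound the next derivative of the position. We combine this with a nested feedback in the style of safe backstepping [14]. The use of small gains to meet input bounds is similar to the second-order construction in [10].

**Theorem 1.** *Let $H\in\mathcal H_p$ be spacelike and $r\ge2$. There are linear gains for which:*

1. *$H$ is a HOMCBF of order $r$;*
2. *$H$ has matrix relative degree $r$ at every $x\in\mathcal C$ with $\Psi_r(x)$ singular;*
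3. *$\mathcal C$ is compact and control invariant.*

*Given $\bar u>0$, the gains can be chosen so that 1) and 3) hold with $\|u\|\le\bar u$. Alternatively, they can be chosen so that $\mathcal C$ contains a given compact subset of $\{x:H(q_0)\succ0\}$.*

*Proof.* Write $y_i=(q_0,\dots,q_{i-1})$ and $K_i=\{y_i:\Psi_1,\dots,\Psi_i\succeq0\}$. Set $\Psi_{r+1}=\dot\Psi_r+c_r\Psi_r$. For $i=1,\dots,r$, we construct $c_i$ and a smooth map $\kappa_i$ such that $K_i$ is compact and
$$\Psi_{i+1}(y_i,\kappa_i(y_i))\succ0\quad\text{on }K_i.\tag{7}$$
For $i=1$, take $c_1=1$ and patch the vectors in (1) with a partition of unity.

Suppose step $i<r$ is complete. On $K_{i+1}$, inequality (6) gives $\sigma\|q_i\|\le\|\Psi_{i+1}(y_i,0)\|$, so $K_{i+1}$ is compact. Set $\kappa_{i+1}=c_{i+1}(\kappa_i(y_i)-q_i)$. Then
$$\Psi_{i+2}(y_{i+1},\kappa_{i+1})=Y(y_{i+1})+c_{i+1}\Psi_{i+1}(y_i,\kappa_i(y_i)),$$
where $Y$ is the time derivative of $\Psi_{i+1}$ evaluated at $q_{i+1}=0$. Neither $Y$ nor $K_{i+1}$ depends on $c_{i+1}$. By (7) and compactness, the right side is positive definite on $K_{i+1}$ for large $c_{i+1}$. This completes the induction and proves 1).

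For 2), the vector $u=\kappa_{r-1}(y_{r-1})-q_{r-1}$ satisfies $Au+\Psi_r(x)\succ0$ by (7).

For 3), apply $u=\kappa_r(x)$, so that $\Psi_{r+1}\succ0$ near $\mathcal C$. Along a trajectory that starts in $\mathcal C$, the matrices $e^{c_it}\Psi_i$ are nondecreasing, successively for $i=r,\dots,1$. The trajectory stays in the compact set $\mathcal C$ and hence exists for all time.

Finally, let $\Psi^\epsilon_i$ correspond to the gains $\epsilon c_1,\dots,\epsilon c_r$. Then
$$\Psi^\epsilon_{i+1}(q_0,\epsilon q_1,\dots,\epsilon^iq_i)=\epsilon^i\Psi_{i+1}(q_0,\dots,q_i).$$
Thus 1)–3) persist for all $\epsilon>0$, and the input is multiplied by $\epsilon^r$. Small $\epsilon$ meets the input bound. The set $\mathcal C$ contains a neighborhood of each rest state with $H\succ0$, so its rescaled version contains the given compact set when $\epsilon$ is large. ∎

If there is a nonzero monotone direction, the recursion permits arbitrarily fast motion along it. This gives a first converse.

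**Proposition 1.** *Let $H\in\mathcal H_p$, $q\in\mathcal S$, and $0\ne v\in\mathcal M(q)$.*

*(a) For $r\ge2$, any $\alpha_i$, and any $\bar u$, the set $\mathcal C$ is not control invariant under $\|u\|\le\bar u$.*

*(b) If $A_qv\succ0$, $r\ge3$, and the gains are linear, then $\mathcal C$ is not control invariant even with unbounded inputs.*

*Proof.* (a) The state $(q,0,\dots,0,\tau v)$ lies in $\mathcal C$ for every $\tau\ge0$. From it,
$$\|q_0(1)-q\|\ge\frac{\tau\|v\|}{(r-1)!}-\frac{\bar u}{r!},$$
which exceeds the diameter of $\mathcal S$ for large $\tau$.

(b) Modify the rest state at $q$ by setting $q_{r-2}=\tau v$. Then take $q_{r-1}$ to be a multiple of $v$ large enough that $\Psi_r\succeq0$. This state lies in $\mathcal C$. Any trajectory from it that stays in $\mathcal C$ satisfies $\Psi_{r-1}(t)\succeq e^{-c_{r-1}t}\tau A_qv$. Integrating $\dot\Psi_i=\Psi_{i+1}-c_i\Psi_i$ for $i=r-2,\dots,1$ gives $H(q_0(1))\succeq\beta\tau A_qv$, with $\beta>0$ independent of $\tau$. For large $\tau$ this contradicts the boundedness of $H$. ∎

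Under bounded inputs, therefore, some choice of the $\alpha_i$ makes $\mathcal C$ control invariant if and only if $H$ is spacelike. Proposition 1 does not decide whether (3) is feasible, since pointwise feasibility does not exclude finite escape times. We turn to that question next.

## IV. Obstructions to Feasibility

Throughout this section, $r\ge3$ and the input is unconstrained.

### A. Exit States

**Definition 4.** A state $x\in\mathcal C$ is an *exit state* if some $Z\in\mathcal Z(q_0)$ satisfies
$$\langle Z,\Psi_r(x)\rangle=0,\qquad\langle Z,L_f\Psi_r(x)\rangle<0.$$

**Lemma 2.** *At an exit state, $\Psi_r$ is singular, matrix relative degree $r$ fails, and even the nonstrict form of (3) has no solution. Every trajectory from that state leaves $\mathcal C$ immediately.*

*Proof.* The range of $Z$ lies in $\ker\Psi_r(x)$, so $\alpha_r(\Psi_r(x))Z=0$. Pairing $Au$ and (3) with $Z$ proves the first sentence. Along any trajectory from $x$, we have $\langle Z,A_{q_0(t)}u(t)\rangle=O(t)\|u(t)\|$. The integral of this term over $[0,t]$ is $o(t)$. Hence
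$$\langle Z,\Psi_r(x(t))\rangle=t\langle Z,L_f\Psi_r(x)\rangle+o(t)<0$$
for small $t>0$. ∎

The matrix decay term $\Omega^\top\alpha_r(\Psi_r)+\alpha_r(\Psi_r)\Omega$ of [6] also pairs to zero with $Z$, so it cannot restore feasibility.

We will find exit states in the following family. Given $v\neq0$ and $\delta>0$, let $y(q,s)=(q_0,\dots,q_{r-2})$ be obtained from $(q,\delta v,0,\dots,0)$ by adding $sv$ to $q_{r-2}$, where $s\ge0$. For $r=3$ this means $y(q,s)=(q,(\delta+s)v)$. In all cases $q_1$ is a positive multiple of $v$. Put
$$R(q,s)=\Psi_r(y(q,s),0),\qquad\gamma(s)=\begin{cases}(\delta+s)^2-\delta^2,&r=3,\\(r-1)\delta s,&r\ge4.\end{cases}$$
At a given point $q^*$ with $H(q^*)\succ0$, we always choose $\delta$ so small that $\Psi_1,\dots,\Psi_r\succ0$ at $(y(q^*,0),0)$.

### B. Matrices With Few Entries

**Proposition 2.** *Let $H\in\mathcal H_p$ and $H(q^*)\succ0$. Suppose that $\log\det H$ has zero gradient and negative definite Hessian at $q^*$. Suppose also that $n\ge N$, or that $H$ is diagonal and $n\ge p$. Then there is an exit state for every $r\ge3$ and every choice of the $\alpha_i$.*

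*Proof.* Since the gradient vanishes, $Z_0=H(q^*)^{-1}/\operatorname{tr}(H(q^*)^{-1})$ is a positive definite multiplier. Thus $\operatorname{rank}A\le N-1$, and $\operatorname{rank}A\le p-1$ in the diagonal case. Choose $v\ne0$ with $Av=0$. The second derivative of $\log\det H$ along $v$ is $\langle H(q^*)^{-1},B(v,v)\rangle$, so $\langle Z_0,B(v,v)\rangle<0$.

Along $y(q^*,s)$, the matrices $H^{(0)},\dots,H^{(r-2)}$ do not depend on $s$. By (4) and (5), $\Psi_1,\dots,\Psi_{r-1}$ remain positive definite, and
$$R(q^*,s)=R(q^*,0)+\gamma(s)B(v,v).$$
The continuous function $s\mapsto\min_{Z\in\mathcal Z(q^*)}\langle Z,R(q^*,s)\rangle$ is positive at $0$ and negative for large $s$. Fix a zero $s$ and a minimizer $Z$. Since $R(q^*,0)\succ0$, we have $\langle Z,B(v,v)\rangle<0$.

Lemma 1(b) gives $w$ such that $x=(y(q^*,s),w)\in\mathcal C$, and then $\langle Z,\Psi_r(x)\rangle=0$. Replace $w$ by $w+\tau v$. This leaves $H^{(0)},\dots,H^{(r-1)}$, and hence all $\Psi_i$, unchanged. It adds $\tau rB(q_1,v)$ to $L_f\Psi_r$. For large $\tau$ we obtain an exit state. ∎

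In particular, an admissible scalar constraint with a nondegenerate positive local maximum is never an optimal-decay barrier of order three or more.

### C. Summits

When $n<N$, the derivative $A_q$ can be injective everywhere. The obstruction then comes from points at which monotone motion must stop.

**Definition 5.** A point $q$ with $H(q)\succ0$ is a *summit* if $\mathcal M(q)\ne\{0\}$, $\mathcal Z(q)\ne\emptyset$, and
$$\langle Z,B_q(v,w)\rangle<0\quad\text{for all }Z\in\mathcal Z(q)\text{ and all nonzero }v,w\in\mathcal M(q).\tag{8}$$

For example, $q=0$ is a summit of $\operatorname{diag}(2+q,\,1-q^2)$. The definition is modeled on second-order conditions for Pareto optima [15].

**Lemma 3.** *Every neighborhood of a summit contains a point with a positive definite multiplier. The constraints that have a summit form an open subset of $\mathcal H_p$.*

*Proof.* Let $q^*$ be a summit of $H$. By closedness and compactness, there are a closed ball $W$ about $q^*$ and a neighborhood $\mathcal U$ of $H$ such that every constraint in $\mathcal U$ is positive definite and satisfies (8) throughout $W$. At some points, (8) may hold vacuously.

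We claim that $H(q)\not\succeq H(q^*)$ for all $q\ne q^*$ near $q^*$. Otherwise, take $q^k\to q^*$ with $H(q^k)\succeq H(q^*)$ and $(q^k-q^*)/\|q^k-q^*\|\to v$. Then $v\in\mathcal M(q^*)$. For $Z\in\mathcal Z(q^*)$, the function $\langle Z,H\rangle$ is critical at $q^*$. Taylor's formula gives $\langle Z,B(v,v)\rangle\ge0$, contrary to (8).

Take an arbitrarily small closed ball $W'\subseteq W$ about $q^*$. By the claim, for small $\epsilon>0$ the matrix $\Gamma(q)=H(q)-H(q^*)+\epsilon I$ is nowhere positive semidefinite on $\partial W'$. Maximize $\det\Gamma$ over $\{q\in W':\Gamma(q)\succeq0\}$. A maximizer $q'$ is interior to $W'$ and has $\Gamma(q')\succ0$. Hence a multiple of $\Gamma(q')^{-1}$ is a multiplier at $q'$, which proves the first assertion.

It follows that $\mathcal M(q')=\ker A_{q'}$ is a subspace. Applying (8) to the pairs $(v,v)$ and $(v,-v)$ shows that $\mathcal M(q')=\{0\}$.

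Next, take $0\ne v\in\mathcal M(q^*)$. By (8) and Lemma 1(a), there is $\xi$ with $A\xi-B(v,v)\succ0$ at $q^*$. For small $t>0$ and $q''=q^*-tv\in W$,
$$A_{q''}(v+t\xi)=Av+t\big(A\xi-B(v,v)\big)+O(t^2)\succ0.$$
Thus $\mathcal Z(q'')=\emptyset$.

Shrink $\mathcal U$ so that $\mathcal M(q')=\{0\}$ and $\mathcal Z(q'')=\emptyset$ for all its members. For any member, the sets
$$\{q\in W:\mathcal M(q)\ne\{0\}\}\quad\text{and}\quad\{q\in W:\mathcal Z(q)\ne\emptyset\}$$
are closed. They cover $W$ by Lemma 1(a) with $R=0$, and they contain $q''$ and $q'$, respectively. Since $W$ is connected, they intersect. Any common point is a summit. ∎

A summit has only singular multipliers, and Lemma 1(b) can fail without a definite one [16]. We therefore work at nearby points and pass to a limit.

**Proposition 3.** *If $H\in\mathcal H_p$ has a summit, then there is an exit state for every $r\ge3$ and all linear gains.*

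*Proof.* Let $q^*$ be a summit and $0\ne v\in\mathcal M(q^*)$. Along $y(q^*,s)$, the matrices $\Psi_1,\dots,\Psi_{r-2}$ are constant, while $\Psi_{r-1}$ increases by $sAv\succeq0$. All of them remain positive definite. Since the gains are linear, (4) and (5) give
$$\langle Z,R(q^*,s)\rangle=\langle Z,R(q^*,0)\rangle+\gamma(s)\langle Z,B(v,v)\rangle\qquad(Z\in\mathcal Z(q^*)).$$
By (8) and compactness, there is $\bar s$ at which this is negative for all $Z\in\mathcal Z(q^*)$.

By Lemma 3, there are points $q^k\to q^*$ with positive definite multipliers. For large $k$, continuity and closedness give:

- $\Psi_1,\dots,\Psi_{r-1}\succ0$ at $y(q^k,s)$ for all $s\in[0,\bar s]$;
- $R(q^k,0)\succ0$;
- $\langle Z,R(q^k,\bar s)\rangle<0$ for all $Z\in\mathcal Z(q^k)$.

Choose $s_k\in[0,\bar s]$ with $\min_{Z\in\mathcal Z(q^k)}\langle Z,R(q^k,s_k)\rangle=0$, and let $Z_k$ be a minimizer. Lemma 1(b) gives $w_k$ such that
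$$x_k=(y(q^k,s_k),w_k)\in\mathcal C,\qquad\langle Z_k,\Psi_r(x_k)\rangle=0.$$
Pass to a subsequence along which $s_k\to s$, $Z_k\to Z\in\mathcal Z(q^*)$, and $w_k$ either converges or tends to infinity in norm. Let $av$, with $a>0$, be the component $q_1$ of $y(q^*,s)$.

For linear gains and any $Z'\in\mathcal Z(q_0)$, (4) and (5) also give
$$\langle Z',L_f\Psi_r(y,w)\rangle=\langle Z',L_f\Psi_r(y,0)\rangle+r\langle Z',B_{q_0}(q_1,w)\rangle.\tag{9}$$

Suppose first that $w_k\to w$. For every $\tau\ge0$, the state $(y(q^*,s),w+\tau v)$ lies in $\mathcal C$ and has $\langle Z,\Psi_r\rangle=0$. By (9), $\langle Z,L_f\Psi_r\rangle$ is affine in $\tau$ with slope $ra\langle Z,B(v,v)\rangle<0$. Large $\tau$ gives an exit state.

Suppose now that $\|w_k\|\to\infty$. We may assume $w_k/\|w_k\|\to w$. Dividing $\Psi_r(x_k)\succeq0$ by $\|w_k\|$ shows that $w\in\mathcal M(q^*)$. By (8) and (9),
$$\frac{\langle Z_k,L_f\Psi_r(x_k)\rangle}{\|w_k\|}\to ra\langle Z,B(v,w)\rangle<0.$$
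Hence $x_k$ is an exit state for large $k$. ∎

### D. Generic Characterization

It remains to produce a summit from an arbitrary monotone direction.

**Lemma 4.** *Let $n<N$. Every $H\in\mathcal H_p$ that is not spacelike is a limit of constraints that have a summit.*

*Proof.* We add arbitrarily small polynomials of degree at most two to $H$.

*Step 1: choosing the point.* Let $q^*$ maximize $\operatorname{tr}H$ on the nonempty compact set $\mathcal P=\{q\in\mathcal S:\mathcal M(q)\ne\{0\}\}$. We claim that each nonzero $v\in\mathcal M(q^*)$ has a multiplier $Z\in\mathcal Z(q^*)$ with $\langle Z,B(v,v)\rangle\le0$.

If not, Lemma 1(a) gives $\xi$ with $A\xi+B(v,v)\succ0$. Along $q(t)=q^*+tv+t^2\xi/2$,
$$\tfrac{d}{dt}H(q(t))=Av+t\big(A\xi+B(v,v)\big)+O(t^2)\succ0$$
for small $t>0$. Then $q(t)\in\mathcal P$ and $\operatorname{tr}H(q(t))>\operatorname{tr}H(q^*)$, a contradiction.

Add $\epsilon(1-\|q-q^*\|^2)I$ to $H$. This leaves $A=A_{q^*}$ unchanged, makes $H(q^*)\succ0$, and makes the inequality in the claim strict. From now on, $H(q^*)$ and $B$ stay fixed. By adding $(A'-A)(q-q^*)$, we may replace $A$ with any nearby linear map $A'$.

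*Step 2: isolating a direction.* We find a unit vector $v$, a map $A_1$ arbitrarily near $A$, and $Z_1\in\mathcal Z(A_1)$ with
$$v\in\mathcal M(A_1)\subseteq\mathbb Rv,\qquad\langle Z_1,B(v,v)\rangle<0.\tag{10}$$
If $A$ is injective, the cone $\mathcal M(A)$ is pointed, and we let $v$ generate an extreme ray. Otherwise we take $v\in\ker A$. Step 1 gives $Z\in\mathcal Z(A)$ with $\langle Z,B(v,v)\rangle<0$.

Let $\Pi$ be the orthogonal projector onto $\ker(Av)$. This subspace contains $\operatorname{range}Z$. For small $\eta>0$, set
$$Z_1=(1-\eta)Z+\eta\,\frac{\Pi}{\operatorname{tr}\Pi},\qquad A_1w=Aw-\langle Z_1,Aw\rangle I.$$
Then $Z_1\in\mathcal Z(A_1)$, $\operatorname{range}Z_1=\ker(Av)$, and $A_1v=Av$. Also $A_1\to A$ as $\eta\to0$, and the inequality in (10) holds for small $\eta$.

Suppose $A$ is injective and $A_1w\succeq0$. Since $\langle Z_1,A_1w\rangle=0$, the range of $A_1w$ lies in the range of $Av$. Therefore
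$$0=\langle Z,A_1w\rangle=-\langle Z_1,Aw\rangle,$$
and $A_1w=Aw$. It follows that $w$ and $v-tw$ both lie in $\mathcal M(A)$ for small $t>0$. Extremality gives $w\in\mathbb Rv$, proving (10).

Suppose instead that $Av=0$. Then $Z_1\succ0$, and $A_1$ maps into the $(N-1)$-dimensional space $Z_1^\perp$. Perturb $A_1$ on $v^\perp$ to an injective map into that space. Now $\mathcal M(A_1)=\ker A_1=\mathbb Rv$, so (10) holds again.

*Step 3: isolating a multiplier.* The linear function $Z\mapsto\langle Z,B(v,v)\rangle$ attains its negative minimum over $\mathcal Z(A_1)$ at an extreme point $Z_2$.

This matrix is singular. Indeed, $Z_2\succ0$ would force $A_1v=0$ and hence $\operatorname{rank}A_1\le n-1\le N-2$. Some nonzero traceless $Y$ would then be orthogonal to $\operatorname{range}A_1$. The matrices $Z_2\pm tY$ would be multipliers for small $t$, contrary to extremality.

Let $\Pi_2\ne0$ be the orthogonal projector onto $\ker Z_2$. For small $\eta'>0$, set
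$$A_2w=A_1w+\eta'(v^\top w)\Pi_2.$$
Then $Z_2\in\mathcal Z(A_2)$ and $A_2v\succeq\eta'\Pi_2$.

If $Z\in\mathcal Z(A_2)$, then $\langle Z,A_2v\rangle=0$ gives $\langle Z,\Pi_2\rangle=0$. Thus $Z\in\mathcal Z(A_1)$ and $\operatorname{range}Z\subseteq\operatorname{range}Z_2$. Consequently $Z_2\pm t(Z-Z_2)\in\mathcal Z(A_1)$ for small $t$, and $Z=Z_2$. This proves $\mathcal Z(A_2)=\{Z_2\}$.

By (10) and closedness, the unit vectors of $\mathcal M(A_2)$ approach $\{v,-v\}$ uniformly as $\eta'\to0$. For small $\eta'$, none of them is orthogonal to $v$. If some $w\in\mathcal M(A_2)$ had $v^\top w<0$, then $w-(v^\top w)v$ would lie in $\mathcal M(A_2)\cap v^\perp=\{0\}$. This would give $-v\in\mathcal M(A_2)$, which contradicts $A_2v\succeq\eta'\Pi_2$.

So all unit vectors of $\mathcal M(A_2)$ are near $v$. Since $\langle Z_2,B(v,v)\rangle<0$, condition (8) holds for small $\eta'$, and $q^*$ is a summit of the perturbed constraint. ∎

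We can now state the main result.

**Theorem 2.** *There is an open dense set $\mathcal G\subseteq\mathcal H_p$, containing all spacelike constraints, such that the following are equivalent for every $H\in\mathcal G$ and every $r\ge3$:*

1. *$H$ is spacelike.*
2. *For some linear gains, $H$ is a HOMCBF of order $r$ for (2).*
3. *For some linear gains, $H$ is an OD-HOMCBF of order $r$ for (2).*
4. *For some linear gains, $H$ has matrix relative degree $r$ at every $x\in\mathcal C$ with $\Psi_r(x)$ singular.*
5. *For some linear gains, $\mathcal C$ is control invariant.*

*When these fail, there is an exit state for all linear gains. If $n\ge N$, no constraint is spacelike, and every $H\in\mathcal G$ has an exit state for all $\alpha_i$, linear or not.*

*Proof.* For $n<N$, let $\mathcal G$ consist of the constraints that are spacelike or have a summit. This set is open by (6) and Lemma 3, and dense by Lemma 4. Its members that are not spacelike have exit states by Proposition 3.

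Now let $n\ge N$. For any $H\in\mathcal H_p$, a maximizer $q^*$ of $\det H$ on $\mathcal S$ has $H(q^*)\succ0$. The range of $A_{q^*}$ is orthogonal to $H(q^*)^{-1}$, so $A_{q^*}$ has a nontrivial kernel and $H$ is not spacelike. Let $\mathcal G$ consist of the constraints for which $\log\det H$ has a nondegenerate local maximum in $\{H\succ0\}$. This set is open. It is dense because it contains $e^{-\epsilon\|q-q^*\|^2}H$ for all $\epsilon>0$. Proposition 2 supplies the exit states.

In both cases, Theorem 1 shows that 1) implies 2)–5). Lemma 2 shows that an exit state excludes each of 2)–5). ∎

The theorem can be restated without an exceptional set.

**Definition 6.** A constraint $H\in\mathcal H_p$ is *robustly valid* at order $r$ if every constraint in some neighborhood of $H$ is an OD-HOMCBF of order $r$ for some linear gains. The gains may depend on the perturbed constraint.

**Corollary 1.** *For $r\ge3$, a constraint $H\in\mathcal H_p$ is robustly valid if and only if it is spacelike.*

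*Proof.* Sufficiency follows from Theorem 1 and the openness of the spacelike class. If $H$ is not spacelike, Lemma 4 and the proof of Theorem 2 approximate it by constraints that have exit states for all linear gains. ∎

**Remark 1.** Neither genericity nor $r\ge3$ can be dropped from Theorem 2. Consider $h=1-\|q\|^{2k}$ with $2k\ge r$. At $q_0=0$, the time derivatives of $h$ of orders $1,\dots,r-1$ vanish, so $\Psi_r>0$. Elsewhere $\nabla h\neq0$. Thus $h$ satisfies 3) and 4) without being spacelike. This is the flattening mechanism of [7]. For $r=2$, the function $1-\|q\|^2$ and all its small perturbations satisfy 3), since $\Psi_2=c_1h>0$ at their critical points; compare [9].

## V. Minimal Matrix Size

Being spacelike is a property of the description $H$ of the set $\mathcal S$. A large enough matrix can always achieve it.

**Proposition 4.** *Let $H\in\mathcal H_p$, and let $d\ge1$ satisfy $n\le dp+d(d+1)/2-1$. Then some spacelike $\widehat H\in\mathcal H_{p+d}$ defines the same set $\mathcal S$.*

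*Proof.* Choose an injective linear map $q\mapsto(E(q),T(q))$, where $E(q)\in\mathbb R^{d\times p}$ and $T(q)\in\mathbb S^d$ is traceless. Scale it so that $P=I+T\succ0$ on $\mathcal D$, and set
$$\widehat H=\begin{bmatrix}H+E^\top P^{-1}E&E^\top\\E&P\end{bmatrix}.$$
The quadratic form of $\widehat H$ at $(z,\zeta)$ is
$$z^\top Hz+(Ez+P\zeta)^\top P^{-1}(Ez+P\zeta).$$
Hence $\widehat H\succeq0$ exactly when $H\succeq0$.

For $q\in\mathcal S$, a nonzero kernel vector of $\widehat H(q)$ has $0\neq z\in\ker H(q)$ and $Ez+P\zeta=0$. On such a vector, the derivative of the second term with respect to $q$ vanishes. So $\widehat H$ inherits well-posedness from $H$.

Finally, suppose $D\widehat H(q)v\succeq0$. Its lower diagonal block $T(v)$ is positive semidefinite and traceless, so $T(v)=0$. The off-diagonal block $E(v)$ must then vanish too. Thus $v=0$. ∎

A *compact smooth domain* is a nonempty set $\{h\ge0\}$ in the interior of $\mathcal D$, where $h$ is a smooth scalar function with zero as a regular value. Let
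$$\Delta_p=\{X\in\mathbb S^p:X\succeq0,\ \operatorname{tr}X=1\},$$
a convex body in an affine space of dimension $N-1$. A *copy* of $\Delta_p$ is a set that is mapped onto $\Delta_p$ by a diffeomorphism between neighborhoods of the two. Since $\Delta_2$ is a round disk, we call its copies *disks*.

**Theorem 3.** *The sets defined by spacelike constraints in $\mathcal H_p$ are as follows.*

*(a) If $n\le N-2$, they include every compact smooth domain.*

*(b) If $n=N-1$, they are exactly the nonempty finite disjoint unions of copies of $\Delta_p$ in the interior of $\mathcal D$. The map $H/\operatorname{tr}H$ carries each component diffeomorphically onto $\Delta_p$.*

*(c) If $n\ge N$, there are none.*

*Proof.* For (a), apply Proposition 4 to a scalar defining function, with $d=p-1$. The dimension bound becomes $n\le N-2$. Part (c) is contained in Theorem 2.

For (b), let $H$ be spacelike. If $H(q)=0$ at some $q$, then (1) gives a nonzero monotone direction. Hence $\operatorname{tr}H>0$ on a neighborhood of $\mathcal S$. On that neighborhood, $\pi=H/\operatorname{tr}H$ is defined and $\pi^{-1}(\Delta_p)=\mathcal S$.

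If $q\in\mathcal S$ and $D\pi(q)v=0$, then $A_qv$ is a multiple of $H(q)$. One of $\pm v$ is then monotone, so $v=0$. Since $n=N-1$, the map $\pi$ is a local diffeomorphism at every point of $\mathcal S$.

Therefore $\pi:\mathcal S\to\Delta_p$ is a local homeomorphism from a compact space to a connected one, and hence a finite covering. Since $\Delta_p$ is convex, each component of $\mathcal S$ maps bijectively onto it. A local diffeomorphism that is injective on a compact set is injective near that set. So each component is a copy of $\Delta_p$.

Conversely, take finitely many disjoint copies. Let $\phi$ equal the associated diffeomorphisms on disjoint neighborhoods of them. Let $\chi$ be a smooth cutoff with values in $[0,1]$, supported in these neighborhoods and equal to one near the copies. Then $H=\chi\phi-(1-\chi)I$ is positive semidefinite exactly on their union. There, $A_q$ is an isomorphism onto the traceless matrices, so $\mathcal M(q)=\{0\}$. Solving $A_qw=I/p-H(q)$ gives (1). ∎

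**Corollary 2.** *Let $\mathcal S\subset\mathbb R^n$ be a compact smooth domain and $r\ge3$. The least size of a robustly valid constraint that defines $\mathcal S$ is*
$$p_{\min}=\min\Big\{p:\frac{p(p+1)}2\ge n+2\Big\}=\Big\lceil\frac{\sqrt{8n+17}-1}{2}\Big\rceil,$$
*unless $n=2$ and every component of $\mathcal S$ is a disk, in which case it is $2$.*

*For any $r\ge2$ and $\bar u>0$, the same number is the least size of an admissible description of $\mathcal S$ for which some $\alpha_i$ make $\mathcal C$ control invariant under $\|u\|\le\bar u$.*

*Proof.* Both requirements are equivalent to being spacelike, by Corollary 1, Theorem 1, and Proposition 1(a). By Theorem 3, it remains to show that $\Delta_p$ does not have smooth boundary when $p\ge3$. At a rank-one point $X$, its tangent cone consists of the traceless matrices that are positive semidefinite on $\ker X$. Since $\dim\ker X\ge2$, this cone is not a half-space. ∎

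For example, every compact smooth domain in $\mathbb R^3$ or $\mathbb R^4$ has a $3\times3$ description that is robustly valid at all orders. No smaller one exists for $r\ge3$, even for a ball.

The bound $N\ge n+1$ survives if nonlinear $\alpha_i$ are allowed in Definition 6, by the last sentence of Theorem 2. The formula for $p_{\min}$ therefore also holds for them whenever $n+1$ is not a triangular number. By contrast, a robustly valid list of scalar constraints, that is, a diagonal $H$, needs at least $n+1$ members. This follows from Proposition 2, since multiplication by $e^{-\epsilon\|q-q^*\|^2}$ preserves diagonal form.

## VI. Application to Localization

### A. Problem

In [3] and [17], a vehicle estimates its position by nonlinear least squares. It must remain where the Hessian $F(q)\in\mathbb S^n$ of the estimation cost satisfies
$$H(q)=F(q)-\lambda_sI\succeq0.$$
Here $p=n$. The examples in [3] use a planar double integrator. We ask what happens when the acceleration is bounded, or when the input is jerk or snap.

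We assume that $H$ is admissible. In particular, points where the measurement model is singular, such as beacon locations, must lie outside $\mathcal D$.

### B. Results

In the plane, $n=2=N-1$, so Theorem 3(b) applies.

**Proposition 5.** *Let $H=F-\lambda_sI\in\mathcal H_n$.*

*(a) For $n=2$, the constraint is spacelike if and only if the quadratic form $v\mapsto\det(DF(q)v)$ is negative definite at every $q\in\mathcal S$. In that case, each component of $\mathcal S$ is a disk and contains exactly one point at which the eigenvalues of $F$ coincide.*

*(b) For every $n$ and every $\mu>0$, the constraint*
$$\widehat H(q)=\begin{bmatrix}H(q)+\mu^2qq^\top&\mu q\\\mu q^\top&1\end{bmatrix}$$
*is spacelike and defines the same set. With suitable linear gains, it is a HOMCBF for (2) at any order and under any input bound $\bar u>0$.*

*Proof.* A symmetric $2\times2$ matrix has eigenvalues of both signs exactly when its determinant is negative. The rest of (a) follows from Theorem 3(b), because the eigenvalues coincide exactly when $H/\operatorname{tr}H=I/2$. For (b), use Proposition 4 with $d=1$ and $E(q)=\mu q^\top$, followed by Theorem 1. ∎

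Suppose a component of a planar localization region has a hole, or does not contain exactly one point with a repeated eigenvalue. Then the $2\times2$ recursion cannot give a control invariant set under bounded acceleration. It is also not robustly valid for jerk or snap inputs. A repeated eigenvalue, which is the source of nonsmoothness in the scalar method of [17], is thus a requirement for the $2\times2$ matrix method in these settings.

The bordered constraint removes both restrictions and has a simple meaning. With a linear first gain, a Schur complement shows that its second-level inequality is
$$\dot H+c_1H\succeq\frac{\mu^2}{c_1}\,\dot q\,\dot q^\top.$$
This is the original inequality with a kinetic term that limits the speed. For a planar region with a hole, Theorem 3 shows that this $3\times3$ matrix is as small as a spacelike description can be.

## VII. Conclusion

For compact, well-posed constraints on integrator chains, we characterized the validity of high-order matrix barriers by a first-derivative test. The test is exact for control invariance under bounded inputs. With unbounded inputs, linear gains, and order at least three, it is exact for generic constraints and characterizes validity under perturbation. It also determines the least matrix size for every compact smooth domain.

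One case remains open. With unbounded inputs and $n<N$, our construction of exit states uses linear gains. We have not shown that nonlinear class-$\mathcal K$ functions cannot enlarge the robustly valid class.
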